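\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\newcommand\cst[1]{\mathsf{#1}}
\newcommand\Ord{\mathbf{O}}
\newcommand\W{\mathcal{W}}
\newcommand\lex{\mathsf{lex}}
\newcommand\hd{\mathsf{hd}}
\newcommand\ty{\mathsf{ty}}
\newcommand\db{\mathsf{db}}
\newcommand\prm{\mathsf{par}}
\newcommand\sub{\mathit{sub}}
\newcommand\guard{\mathit{guard}}
\newcommand\up[1]{{\uparrow}^{#1}}
\newcommand\Case[1]{\smallskip\noindent\textsc{#1:}\enskip}

\title{Short Proofs for Corrected Term Orders\\
for Optimistic Lambda-Superposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give one short proof of the main properties of corrected versions of
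$\lambda$KBO and $\lambda$LPO, the term orders of Bentkamp, Blanchette, and
Hetzenberger. Corrections are necessary: As originally defined, neither order is
in general well founded or stable under substitution. The corrected orders have
the intended properties, except that $\lambda$LPO's compatibility with contexts
requires the smaller side to have no leaking De Bruijn indices.
\end{abstract}

\section{Introduction}

Optimistic $\lambda$-superposition \cite{calculus} is a saturation calculus for
higher-order logic that restricts its inferences by means of a term order. The
order must be total and well founded on ground terms and stable under grounding
substitutions, and it must make each ground function $u$ larger than
$u\;\cst{diff}(s,t)$, where $\cst{diff}$ is the Skolem symbol of the
extensionality axiom. Bentkamp, Blanchette, and Hetzenberger \cite{orders}
proposed two candidates, $\lambda$KBO and $\lambda$LPO, modeled on the
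Knuth--Bendix order and the lexicographic path order. Their main result, spread
over a series of theorems, is that both have these and several related
properties. To our knowledge, theirs is the only earlier proof. It defines each
order three times, encodes the ground versions into first-order orders, and lifts
the results to monomorphic and then to polymorphic terms.

That result cannot be proved as stated, because it is false. For both orders, the
ground terms
\[u_0=\lambda\,0 \qquad\qquad u_{i+1}=\lambda\,\cst{diff}(u_i,u_i)\]
form an infinite descending chain. For unrelated reasons, neither order is stable
under substitution, and $\lambda$LPO is not compatible with all the contexts for
which this is claimed (Sect.~\ref{sec:examples}).

We therefore make five local corrections to the definitions and prove the result
for the corrected orders (Theorem~\ref{thm:main}). Polymorphism, parameters,
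ordinal weights, and argument coefficients are all covered. One conclusion is
weaker than in the original: For $\lambda$LPO, compatibility with contexts needs
the smaller side to have no leaking De Bruijn indices. Our arguments also yield,
for the \emph{uncorrected} orders, all the ground-level theorems of
\cite{orders} that we do not refute, provided that ties between equal indices are
broken by their types (Remark~\ref{rem:original}).

The proof is short for three reasons. First, a single set of rules defines both
orders on all terms (Sect.~\ref{sec:orders}), so that each property is proved
once, and the ground properties follow from the rules without an encoding
(Sect.~\ref{sec:ground}). Second, types and terms are instantiated in the same
step, so that one induction replaces four lifting theorems and the monomorphic
level disappears. Third, the condition on variable occurrences is a corollary of
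stability (Sect.~\ref{sec:nonground}). No result of \cite{orders} is used.

The design of the orders, including the weight polynomials, the watershed, and
the idea of tracking an instance without its new leading $\lambda$s, is due to
Bentkamp et al. They build on the transfinite KBO \cite{ludwig}, on the
polynomials of Becker et al.\ \cite{becker}, and on the strict and nonstrict
relations of Sternagel and Thiemann \cite{sternagel}. Treating KBO and LPO as
instances of one scheme is the idea behind the weighted path order of Yamada,
Kusakari, and Sakabe \cite{wpo}. Our rules have the shape of that order and of
its generalization by Saito and Hirokawa \cite{gwpo}, both of which are
first-order. For well-foundedness, we use the familiar minimal bad sequence
argument, which goes back to Nash-Williams \cite{nash}.

\section{Preliminaries}

We write $\bar a$ for a tuple and $\Ord$ for the ordinals below $\epsilon_0$. Sums
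and products of ordinals are the natural (Hessenberg) ones. With these
operations, $\Ord$ embeds into the ordered commutative ring of \emph{signed
ordinals}, the Cantor normal forms with integer coefficients \cite{signed}.
Differences are taken in that ring.

\subsection{Terms}

We use the syntax of \cite{orders}. Types are built from type variables and
constructors, among them $\to$ and a type of Booleans. Each symbol
$\cst f\in\Sigma$ has a declaration $\Pi\bar\alpha.\;\bar\tau\Rightarrow\upsilon$,
where $\bar\tau$ are the types of its \emph{parameters}. \emph{Preterms} are
well-typed $\lambda$-expressions with De Bruijn indices, kept in $\eta$-long
$\beta$-normal form. Thus, they have one of the forms
\[y\;\bar t \qquad\quad \cst f\langle\bar\tau\rangle(\bar u)\;\bar t \qquad\quad
  n\langle\tau\rangle\;\bar t \qquad\quad \lambda\langle\tau\rangle\,t\]
where the first three are not of function type. An index is \emph{leaking} if no
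$\lambda$ binds it, and $t\up k$ is $t$ with $k$ added to its leaking indices. A
\emph{term} is a preterm without leaking indices. The parameters $\bar u$ must be
terms. Substitutions map type variables to types and term variables to terms, and
$t\theta$ denotes the normalized instance. \emph{Ground} means free of type and
term variables. The size $|t|$ counts the nodes of $t$, including those in
parameters.

A preterm is \emph{steady} if its type is neither a function type nor a type
variable. A preterm of the first form is \emph{flexible}. We write it as
$y\;\bar p\;\bar t$, where $\bar t$ is the longest suffix of steady arguments. The
other preterms are \emph{rigid}. We write them as $g\cdot\bar t$, where the
\emph{head} $g$ is $\cst f\langle\bar\tau\rangle(\bar u)$, $n\langle\tau\rangle$, or
$\lambda\langle\tau\rangle$. The body of a $\lambda$ counts as its only
\emph{argument}, whereas parameters do not count as arguments. The \emph{name} of
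the head is $\cst f$, $n$, or $\lambda$. A head determines the number of its
arguments.

The \emph{orange subterms} of a ground preterm are the preterm itself and the
orange subterms of its arguments. Replacing one by a hole gives an \emph{orange
context} $C[\;]$, whose \emph{depth} is the number of $\lambda$s above the hole.

\subsection{Orders}

The reflexive closure of $\succ$ is written $\succeq$. A \emph{precedence} is a
well-founded total order.

\begin{defi}\label{def:good}
An \emph{order pair} consists of an irreflexive relation $\succ$ and a reflexive
relation ${\succsim}\supseteq{\succ}$ that \emph{compose}:
$a\succsim b\succsim c$ implies $a\succsim c$, and it implies $a\succ c$ if one of
the two steps is strict. An order pair on syntactic objects is \emph{good} if
\begin{itemize}
\item on ground objects, $\succ$ is total and well founded and $\succsim$ is
  $\succeq$, and
\item both relations are preserved by grounding substitutions.
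\end{itemize}
\end{defi}

\begin{defi}
We write $\bar a\succ^\lex\bar b$ if there is a position $i$ of both tuples such
that $a_i\succ b_i$ and $a_j\succsim b_j$ for all $j<i$. We write
$\bar a\succsim^\lex\bar b$ if $\bar a\succ^\lex\bar b$ or if the tuples have the
same length and $a_j\succsim b_j$ for all $j$. Each entry is compared using the
relations for its kind of object.
\end{defi}

\begin{lem}\label{lem:lex}
Consider tuples whose first entry determines their length and the kinds of their
entries. Good pairs on the entries give a good pair on the tuples.
\end{lem}

\begin{proof}
Two comparisons are composed entry by entry, up to the first position that
witnesses strictness in either. Distinct ground tuples differ at a common
position, and the first such position orders them. In a descending ground chain,
the first entry eventually stays constant, which fixes the length; then so does
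the second entry, and so on. The other properties are immediate.
\end{proof}

Apart from well-foundedness, each property is needed only for the entries of the
tuples being compared. We can therefore use these arguments inside inductions.

\section{The Two Orders}\label{sec:orders}

Fix a precedence $>$ on $\Sigma$ and a good pair $(\succ_\ty,\succeq_\ty)$ on
types. Bentkamp et al.\ use a first-order KBO or LPO, for which goodness is
standard \cite{traat,ludwig}. Each of our two orders is determined by five
ingredients:\ a precedence on names, a weight function $\W$, a set $\sub(t)$ of
arguments to inspect, a class of \emph{shiftable} preterms, and a condition
$\guard(t,s)$ that protects comparisons against $\eta$-expansion of $s$.

\subsection{$\lambda$KBO}

Fix nonzero weights $w(\cst f),w_\db,w_\lambda\in\Ord$ for symbols, indices, and
$\lambda$, and nonzero coefficients $k(\cst f,i)\in\Ord$. Indices and $\lambda$
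have all coefficients equal to $1$. A head $g$ inherits $w(g)$ and $k(g,i)$ from
its name. The following assumption is condition (K) of \cite{orders}, with arity
understood as the number of curried arguments. It is used only for preterms that
contain type variables.
\begin{quote}
(K)\enskip $k(\cst f,i)=1$ if $i$ exceeds the number of curried arguments in
$\cst f$'s declaration.
\end{quote}

\begin{defi}\label{def:weight}
Let $[p]$ result from $p$ by replacing each leaking index, and each symbol head
whose coefficients are all $1$, by a special constant that records only its
weight and type. The weight polynomial is given by
\begin{align*}
\W(g\cdot\bar t) &= w(g)+\sum\nolimits_i k(g,i)\,\W(t_i)+\mathcal H(\tau)
  \qquad\text{if }g\cdot\bar t:\tau\\
\W(y\;\bar p\;\bar t) &= 1+\mathbf w_{y\,[\bar p]}
  +\sum\nolimits_i \mathbf k_{y\,[\bar p],i}\,(\W(t_i)-w_\db)
\end{align*}
where $\mathcal H(\alpha)=(w_\lambda+w_\db)\,\mathbf h_\alpha$ for a type variable
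$\alpha$ and $\mathcal H(\tau)=0$ otherwise. An \emph{assignment} maps the
indeterminates $\mathbf w$ to nonnegative signed ordinals, the $\mathbf k$ to
$\Ord$, and the $\mathbf h$ to $\mathbb N$. An inequality between polynomials
holds if it holds under every assignment.
\end{defi}

Signed values are convenient because $\mathbf w$ may stand for $\omega-1$. Since
the polynomials are affine in the $\mathbf w$s, allowing only ordinals would
validate the same inequalities.

\begin{defi}\label{def:kbo}
For $\lambda$KBO, the names are ordered by
$\text{symbols}<0<1<\cdots<\lambda$, and $\W$ is as above. Moreover,
$\sub(t)=\emptyset$, every preterm is shiftable, and $\guard(t,s)$ holds if the
type of $s$ is not a variable or is the type of $t$.
\end{defi}

\subsection{$\lambda$LPO}

Fix a symbol $\cst{ws}$, the \emph{watershed}. A symbol $\cst f$ is \emph{high} if
$\cst f>\cst{ws}$ and \emph{low} otherwise.

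\begin{defi}\label{def:lpo}
For $\lambda$LPO, the names are ordered by
\[\text{low symbols}<\lambda<0<1<\cdots<\text{high symbols}\]
and $\W$ is constantly $0$. The set $\sub(t)$ consists of the arguments of $t$ if
$t$ is rigid and is empty otherwise. The shiftable preterms are the terms.
Finally, $\guard(t,s)$ holds if any of the following does:
\begin{enumerate}
\item the type of $s$ is not a variable;
\item $s$ is a term and $t$ is headed by a high symbol;
\item $s$ is a term, $t$ is headed by an index, and $t$ and $s$ have the same
  type.
\end{enumerate}
\end{defi}

\subsection{Common Rules}

Heads are compared lexicographically:\ by name, then by type arguments, and then
by parameters, using a pair $(\succ_\prm,\succsim_\prm)$ given in
Definition~\ref{def:par}. We denote the resulting relations by $\succ_\hd$ and
$\succsim_\hd$.

\begin{defi}\label{def:rules}
The relations $\succ$ and $\succsim$ on preterms are defined by recursion on
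$|t|+|s|$. We have $t\succ s$ if one of these rules applies:
\begin{itemize}
\item[(W)] $\W(t)>\W(s)$;
\item[(S)] $t'\succsim s$ for some $t'\in\sub(t)$;
\item[(H)] $t=g\cdot\bar t$, $s=f\cdot\bar s$, $\W(t)\ge\W(s)$, $\guard(t,s)$,
  $t\succ s'$ for all $s'\in\sub(s)$, and $(g,\bar t)\succ^\lex(f,\bar s)$.
\end{itemize}
We have $t\succsim s$ if $t=s$, $t\succ s$, or one of these rules applies:
\begin{itemize}
\item[(H$'$)] the conditions of (H) hold with $\succsim^\lex$ in place of
  $\succ^\lex$;
\item[(V)] $t=y\;\bar p\;\bar t$, $s=y\;\bar p\;\bar s$, and for each $i$, either
  $t_i=s_i$, or $s_i$ is shiftable and $t_i\succsim s_i$.
\end{itemize}
\end{defi}

\begin{defi}\label{def:par}
Let $\Sigma^\flat$ and $t^\flat$ result from $\Sigma$ and $t$ by turning all
parameters into leading curried arguments. The relations $\succ_\prm$ and
$\succsim_\prm$ compare two terms $t,s$ by comparing $t^\flat,s^\flat$ in the
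$\lambda$KBO over $\Sigma^\flat$ whose weights and coefficients are all $1$.
\end{defi}

This is not circular, since $\Sigma^\flat$ has no parameters.

\begin{rem}\label{rem:changes}
Splitting (H) and (H$'$) according to the kinds of the two heads gives the rules
of \cite{orders}. (Their $\lambda$LPO omits the check $t\succ s'$ between
$\lambda$s with equal heads, where it follows by (S).) We adopt the convention,
suggested after their Definition~3.2, that equal indices are compared by type.
Beyond that, we make five corrections, motivated in turn by
Examples~\ref{ex:chain}--\ref{ex:guard}:
\begin{enumerate}
\item Parameters are compared by $\succ_\prm$ instead of $\succ$.
\item The operation $[\;]$ leaves bound indices alone.
\item The weight of a flexible preterm has no summand $\mathcal H(\tau)$.
\item Rule (V) requires shiftability, which matters only for $\lambda$LPO.
\item The guard of $\lambda$LPO is stronger. Originally, it was enough for $t$ to
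  be headed by a high symbol or to have the type of $s$.
\end{enumerate}
We also add the case $t=s$ and the common prefix $\bar p$ in (V), since the
original rules do not derive $y\,(\lambda\,0)\succsim y\,(\lambda\,0)$. Neither
the corrections nor these additions affect parameter-free monomorphic preterms in
which variables are applied only to steady terms. In particular, they do not
affect parameter-free ground preterms.
\end{rem}

\begin{thm}[Main Theorem]\label{thm:main}
Let $(\succ,\succsim)$ be the corrected $\lambda$KBO or $\lambda$LPO defined
above.
\begin{enumerate}
\item The relations form an order pair.
\item On ground preterms, $\succ$ is total and well founded, and $\succsim$ is
  $\succeq$.
\item Let $C[\;]$ be an orange context of depth $k$, and let $t,s$ be ground
  preterms of the hole's type. Then $C[s\up k]\succeq s$. If $t\succ s$ and, for
  $\lambda$LPO, $s$ is a term, then $C[t\up k]\succ C[s\up k]$.
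\item Suppose that the Boolean constants $\top<\bot$ are the two least symbols
  and that they have weight $1$ (for $\lambda$KBO) or are low (for
  $\lambda$LPO). Then $t\succ\bot\succ\top$ for every other ground preterm $t$.
\item Suppose that
  $\cst{diff}:\Pi\alpha,\beta.\;(\alpha\to\beta,\alpha\to\beta)\Rightarrow\alpha$
  has weight at most $w_\db$ and coefficients $1$ (for $\lambda$KBO) or is low
  (for $\lambda$LPO). Then
  $u\succ u\;\cst{diff}\langle\tau,\upsilon\rangle(s,t)$ for all ground terms
  $s,t$ and ground preterms $u$ of type $\tau\to\upsilon$.
\item If $\theta$ is grounding, $t\succ s$ implies $t\theta\succ s\theta$, and
  $t\succsim s$ implies $t\theta\succeq s\theta$.
\item Let $t\succsim s$, and let $\theta$ be such that all variables in $t\theta$
  and $s\theta$ are nonfunctional term variables. Every variable that occurs in
  $s\theta$ outside parameters also occurs in $t\theta$ outside parameters.
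\end{enumerate}
\end{thm}

In the proof, \emph{we may assume that $(\succ_\hd,\succsim_\hd)$ is good}. For a
signature without parameters, this holds by Lemma~\ref{lem:lex}. For any other
signature, we first run the proof for $\Sigma^\flat$, where parts 1, 2, and 6 say
that $\lambda$KBO is good. The map $t\mapsto t^\flat$ is injective, preserves
groundness, and commutes with substitution. Hence $(\succ_\prm,\succsim_\prm)$ is
good, and Lemma~\ref{lem:lex} applies again.

\begin{lem}\label{lem:weights}
If $t\succsim s$, then $\W(t)\ge\W(s)$.
\end{lem}

\begin{proof}
Rule (S) occurs only if $\W=0$. For (V), use induction and the nonnegativity of
the $\mathbf k$s. The other cases are immediate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
We compose $u\succsim t\succsim s$ by induction on $|u|+|t|+|s|$, justifying each
strict step by a strict rule. A step justified by equality can be dropped. If
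either step uses (W), then $u\succ s$ by Lemma~\ref{lem:weights} and (W).
Otherwise, we distinguish cases on the first step.

\Case{Rule (S)}
We have $u'\succsim t\succsim s$ for some $u'\in\sub(u)$. Hence $u'\succsim s$ and
$u\succ s$.

\Case{Rule (V)}
Since $t$ is flexible, the second step also uses (V). For each $i$, either
$t_i=s_i$, so that $u_i,s_i$ already satisfy the condition of (V), or $s_i$ is
shiftable and $u_i\succsim s_i$ by induction. Thus (V) gives $u\succsim s$.

\Case{Rules (H), (H$'$)}
If the second step uses (S), then $u\succ t'\succsim s$ for some $t'\in\sub(t)$,
and $u\succ s$ by induction. Otherwise, it uses (H) or (H$'$). By induction, the
tuple comparisons compose, and $u\succsim t\succ s'$ gives $u\succ s'$ for all
$s'\in\sub(s)$. The weight inequalities compose as well. It remains to check
$\guard(u,s)$ when $s$ has variable type. For $\lambda$KBO, all three preterms
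then have the same type. For $\lambda$LPO, $s$ is a term, and $t$ cannot be an
index-headed preterm of variable type, because $\guard(u,t)$ would force it to be
a term. So $t$ is headed by a high symbol, and hence so is $u$.

\smallskip
Irreflexivity follows by induction on $|t|$. Rules (W) and (H) cannot give
$t\succ t$, and (S) would give $t'\succsim t\succ t'$ and hence $t'\succ t'$ for an
argument $t'$. The remaining conditions hold by definition.
\end{proof}

\section{The Ground Level}\label{sec:ground}

All preterms in this section are ground. They are rigid, their weights are
ordinals, and the guard always holds.

\begin{lem}\label{lem:total}
The relation $\succ$ is total, and $\succsim$ is $\succeq$.
\end{lem}

\begin{proof}
Let $t\ne s$. We use induction on $|t|+|s|$. If (H$'$) applies, some entries of
the two tuples differ and are thus strictly ordered, so (H) applies. This proves
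the second claim. For the first, suppose that (W) and (S) apply in neither
direction. Then the weights are equal, and by induction $t\succ s'$ for all
$s'\in\sub(s)$ and $s\succ t'$ for all $t'\in\sub(t)$. Also by induction, the two
tuples are comparable. So (H) applies in one direction.
\end{proof}

\begin{lem}\label{lem:mono}
Let $t=g\cdot\bar t$ and $s=f\cdot\bar s$.
\begin{itemize}
\item[(a)] We have $t\succ t_i$ for all $i$.
\item[(b)] Suppose that $g\succeq_\hd f$, that $\bar t$ and $\bar s$ have the same
  length, and that $t_i\succeq s_i$ for all $i$. For $\lambda$KBO, suppose also
  that $w(g)\ge w(f)$ and $k(g,i)\ge k(f,i)$ for all $i$. Then $t\succeq s$.
\item[(c)] For $\lambda$LPO, if $g$ exceeds the head of every orange subterm of
  $s$, then $t\succ s$.
\end{itemize}
\end{lem}

\begin{proof}
Part (a) holds by (W) for $\lambda$KBO and by (S) for $\lambda$LPO. In part (b),
we have $\W(t)\ge\W(s)$ by Lemma~\ref{lem:weights} and $t\succ t_i\succeq s_i$ by
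(a), so (H$'$) applies. Part (c) follows by induction on $s$ using (H).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Only well-foundedness remains. Call a preterm \emph{bad} if it starts an infinite
descending chain and \emph{minimal} if it is bad but none of its arguments is. If
there are bad preterms, one of least size is minimal. Given a minimal $t$, choose
a bad $s\prec t$ of least size. The arguments of $s$ are below $t$ by
Lemma~\ref{lem:mono}(a), so $s$ is minimal. The step $t\succ s$ does not use (S),
since an argument $t'\succeq s$ of $t$ would be bad.

Iterating, we get an infinite chain of minimal preterms whose steps use (W) or
(H). The weights are nonincreasing ordinals, so eventually all steps use (H), and
the tuples of head and arguments decrease lexicographically. This is impossible,
as in Lemma~\ref{lem:lex}, because $\succ_\hd$ is well founded and $\succ$ is well
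founded on preterms that are not bad.
\end{proof}

\begin{lem}\label{lem:shift}
We have $t\up k\succeq t$. If $t\succ s$ and $s$ is shiftable, then
$t\up k\succ s\up k$.
\end{lem}

\begin{proof}
Shifting replaces some index heads by larger ones, so the first claim follows by
applying Lemma~\ref{lem:mono}(b) from the leaves to the root. For $\lambda$LPO,
the second claim follows from $t\up k\succeq t\succ s=s\up k$.

For $\lambda$KBO, we show by induction on $|t|+|s|$ that for every cutoff $c$,
the comparison $t\succ s$ survives adding $k$ to all indices $\ge c$, where the
cutoff grows by one under each $\lambda$. This operation preserves weights and the
order between the two heads. If (H) is decided by the arguments, the heads are
equal, so the arguments on both sides have the same cutoff and the induction
hypothesis applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(3)--(5)]
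For (3), Lemmas \ref{lem:mono}(a) and \ref{lem:shift} give
$C[s\up k]\succeq s\up k\succeq s$. Under the additional hypotheses,
$t\up k\succ s\up k$ by Lemma~\ref{lem:shift}. Applying Lemma~\ref{lem:mono}(b)
from the hole to the root gives $C[t\up k]\succeq C[s\up k]$, and the two sides
differ.

Both comparisons in (4) hold by (H), decided by the heads.

For (5), write $u=\lambda\,u'$. The normal form of $u\;\cst{diff}(s,t)$ arises from
$u'$ by replacing the index heads bound by this $\lambda$ with the head
$\cst{diff}(s,t)$ and decrementing the other leaking indices. Each replacement
lowers the head without raising its weight or coefficients. By
Lemma~\ref{lem:mono}(a) and (b), $u\succ u'\succeq u\;\cst{diff}(s,t)$.
\end{proof}

\section{The Nonground Level}\label{sec:nonground}

Fix a grounding substitution $\theta$. We begin by describing the instances of
rigid and flexible preterms.

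Let $t=g\cdot\bar t$. If $t$ has variable type $\alpha$, let $n_t$ be the number of
arguments expected by $\alpha\theta$; otherwise, let $n_t=0$. Then
\begin{equation}\label{eq:rigid}
t\theta=\underbrace{\lambda\ldots\lambda}_{n_t}\;t^\circ
\qquad\text{where}\qquad
t^\circ=g^\circ\cdot(\bar t\theta\up{n_t},\,\bar e).
\end{equation}
Here, $\bar e$ lists the $\eta$-long forms of the indices $n_t-1,\dots,0$, and
$g^\circ$ is $g\theta$, raised by $n_t$ if it is an index. The new $\lambda$s and
$\bar e$ depend only on $\theta$ and the type of $t$, and all heads in $\bar e$ are
indices or $\lambda$s.

Next, let $t=y\;\bar p\;\bar t$. Take fresh constants $z_i$ of weight $w_\db$ with
the types of the $t_i\theta$, and let the \emph{skeleton} $N$ be the normal form
of $(y\;\bar p)\theta\;\bar z$. The $z_i$ are nonfunctional, because the $t_i$ are
steady. They do not occur in parameters, because parameters have no leaking
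indices for $\beta$-reduction to replace. Hence they occur only as orange leaves,
and replacing them creates no redex:
\begin{equation}\label{eq:flex}
t\theta\text{ is $N$ with each occurrence of $z_i$, at depth $d$, replaced by }
t_i\theta\up d.
\end{equation}

\begin{lem}\label{lem:assign}
There is an assignment under which $\W(t)$ evaluates to $\W(t\theta)$ for every
preterm~$t$.
\end{lem}

\begin{proof}
Only $\lambda$KBO needs an argument. Assign to $\mathbf h_\alpha$ the number of
$\lambda$s in the $\eta$-long form of a constant of type $\alpha\theta$. Given the
skeleton $N$ for $y\;\bar p$, assign $\W(N)-1$ to $\mathbf w_{y\,[\bar p]}$. To
$\mathbf k_{y\,[\bar p],i}$, assign the sum, over the occurrences of $z_i$ in $N$,
of the product of the coefficients on the path to the occurrence.

These values depend only on $y\,[\bar p]$. Indeed, normalization treats symbol
heads and leaking indices as inert constants. Exchanging them for others with the
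same type, weight, and coefficients changes neither the shape of $N$ nor the
weights and coefficients in it.

We now use induction on $t$, noting that shifting preserves ground weights. In
\eqref{eq:rigid}, each $\lambda$ introduced by $\eta$-expansion comes with one new
index, and by (K) all of them are counted with coefficient $1$. Their total
weight is therefore the value of $\mathcal H(\tau)$. In \eqref{eq:flex}, replacing
the occurrences of $z_i$ adds $\mathbf k_{y\,[\bar p],i}\,(\W(t_i\theta)-w_\db)$
to $\W(N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(6)]
We prove both claims by induction on $|t|+|s|$, together with the following:
\begin{equation}\label{eq:strong}
\text{For $\lambda$LPO, $t\succ s$ implies $t^\circ\succ s\theta$.}
\end{equation}
In this situation, $t$ is rigid, and \eqref{eq:strong} implies
$t\theta\succ s\theta$, since $t\theta\succeq t^\circ$ by Lemma~\ref{lem:mono}(a).
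The case $t=s$ is trivial.

\Case{Rule (W)}
Apply Lemma~\ref{lem:assign}.

\Case{Rule (S)}
We have $t^\circ\succ t_i\theta\up{n_t}\succeq t_i\theta\succeq s\theta$ for some
$i$, by Lemmas \ref{lem:mono}(a) and \ref{lem:shift} and the induction
hypothesis.

\Case{Rule (V)}
By \eqref{eq:flex}, $t\theta$ and $s\theta$ arise from the same skeleton. For each
$i$, either $t_i\theta=s_i\theta$, or $t_i\theta\succ s_i\theta$ and $s_i\theta$ is
shiftable. Exchanging one occurrence at a time, we get $t\theta\succeq s\theta$ by
part~(3) of the theorem.

\Case{Rules (H), (H$'$)}
Let $t=g\cdot\bar t$ and $s=f\cdot\bar s$. Lemma~\ref{lem:assign} gives
$\W(t\theta)\ge\W(s\theta)$. Call $t$ and $s$ \emph{aligned} if they have the same
type or neither has variable type. If they are not aligned, their heads differ in
name or type arguments, so $g\succ_\hd f$ and (H) applies.

For $\lambda$LPO, we first show that $t^\circ$ exceeds every argument of
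$s^\circ$. By the guard, $n_s=0$ or $s$ is a term, so
$s^\circ=f\theta\cdot(\bar s\theta,\bar e)$. From $t\succ s_j$ and
\eqref{eq:strong}, we get $t^\circ\succ s_j\theta$. If $\bar e$ is nonempty, the
guard says that $g$ is a high symbol or that $t$ has the type of $s$. In the first
case, $t^\circ\succ e_j$ by Lemma~\ref{lem:mono}(c). In the second, $e_j$ is an
argument of $t^\circ$. Thus, for both orders, $t^\circ\succ s'$ for all
$s'\in\sub(s^\circ)$.

\smallskip\noindent
\textsc{Subcase 1}, where $t$ and $s$ are aligned:\enskip
Then $n_t=n_s=n$, and \eqref{eq:rigid} adds the same $\lambda$s and the same
$\bar e$ to both. In particular, $\W(t^\circ)\ge\W(s^\circ)$. The comparison of
$g$ with $f$ carries over to $g^\circ$ and $f^\circ$. Each comparison of $t_i$ with
$s_i$ carries over to $t_i\theta\up n$ and $s_i\theta\up n$ by induction and
Lemma~\ref{lem:shift}, since the guard makes $s_i\theta$ shiftable if $n>0$. So the
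same rule yields $t^\circ\succ s^\circ$ or $t^\circ\succeq s^\circ$, respectively.
Restoring the $\lambda$s preserves the comparison, by Lemma~\ref{lem:mono}(b).

\smallskip\noindent
\textsc{Subcase 2}, where they are not aligned:\enskip
For $\lambda$LPO, we have $g^\circ\succeq_\hd g\theta\succ_\hd f\theta$, so (H)
gives $t^\circ\succ s^\circ$. For $\lambda$KBO, the guard implies that $t$ has
variable type and $s$ does not. Then $g$ is not a $\lambda$, and since
$g\succ_\hd f$, neither is $f$. The head of $t\theta$ is $g\theta$ or a $\lambda$.
Either way, it exceeds the head $f\theta$ of $s\theta$, and (H) gives
$t\theta\succ s\theta$.

\smallskip
It remains to establish \eqref{eq:strong} when the rule is (H). Both subcases
gave $t^\circ\succ s^\circ$. If $n_s>0$, the guard makes $g^\circ$ an index or a
high symbol, which exceeds every $\lambda$. Hence $n_s$ applications of (H) give
$t^\circ\succ s\theta$.
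\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(7)]
Let $\theta$ be as in the statement, and suppose that $x$ occurs outside
parameters in $s\theta$ but not in $t\theta$. Extend $\Sigma$ with constants
$\cst c>\cst d$ of type $\Pi\alpha.\,\alpha$, above all other symbols, with
coefficients $1$ and $w(\cst d)=1$. Whatever $w(\cst c)$ is, $t\succsim s$ still
holds. Let $\rho$ be a grounding substitution that maps $x$ to $\cst c$ and all
other term variables to $\cst d$.

Then $\cst c$ is an orange subterm of $s\theta\rho$, whereas $t\theta\rho$ contains
$\cst c$ at most in parameters. For $\lambda$LPO, $\cst c\succ t\theta\rho$ by
Lemma~\ref{lem:mono}(c). For $\lambda$KBO, $\W(t\theta\rho)$ does not depend on
$w(\cst c)$, so we obtain the same by choosing $w(\cst c)=\W(t\theta\rho)+1$. Parts
(6) and (3), applied to the extended signature, now give
$\cst c\succ t\theta\rho\succeq s\theta\rho\succeq\cst c$, a contradiction.
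\end{proof}

\begin{rem}\label{rem:original}
Suppose that parameters are compared by $(\succ,\succsim)$ itself, as in
\cite{orders}. Except in the proof of well-foundedness, whenever we used a
property of heads, the corresponding property of their parameters is already
established or is an instance of the induction hypothesis. So everything but
well-foundedness still holds. The other changes of Remark~\ref{rem:changes}
concern only nonground preterms. With equal indices compared by type, we have
thus also proved Theorems 3.8, 3.10, 3.14--3.17, 3.21, 3.22, and 3.25--3.27 of
\cite{orders} for the original ground orders. The three remaining ground-level
theorems, 3.11, 3.23, and 3.24, are refuted below.
\end{rem}

\section{Examples}\label{sec:examples}

In this section, $\succ$, $\succsim$, and $\W$ refer to the \emph{original}
definitions \cite{orders}. Let $\kappa$ be a nullary type constructor, and let
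$\cst a:\kappa$ and $\cst f,\cst g:\kappa\to\kappa$. Only indices of type $\kappa$
are compared with each other, so the convention on equal indices plays no role.

\begin{exa}\label{ex:chain}
Neither order is well founded under the assumptions on $\cst{diff}$ in
Theorem~\ref{thm:main}(5), which are those of \cite{orders}. Let
$u_0=\lambda\langle\kappa\rangle\,0$ and
$u_{i+1}=\lambda\langle\kappa\rangle\,\cst{diff}\langle\kappa,\kappa\rangle(u_i,u_i)$.
The assumptions give $0\succ\cst{diff}(u_0,u_0)$ and hence $u_0\succ u_1$.
Parameters have no weight and are compared by $\succ$ itself. So $u_i\succ u_{i+1}$
implies $\cst{diff}(u_i,u_i)\succ\cst{diff}(u_{i+1},u_{i+1})$ and hence
$u_{i+1}\succ u_{i+2}$. The original proof fails in Lemma~3.9 of \cite{orders}: A
symbol taken from a parameter late in a chain need not be smaller in size than
the chain's first symbol.
\end{exa}

\begin{exa}
The $\lambda$KBO is not stable, even on monomorphic terms. Let all weights and
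coefficients be $1$, and let $y:(\kappa\to\kappa)\to\kappa$. The original
normalization identifies $\lambda\,\cst a$ with $\lambda\,0$, so
$\cst f\,(y\,(\lambda\,\cst a))\succ y\,(\lambda\,0)$ by weight. Under
$y\mapsto\lambda\,0\,(\cst f\,(\cst f\,\cst a))$, the left-hand side becomes
$\cst f\,\cst a$ and the right-hand side becomes the heavier
$\cst f\,(\cst f\,\cst a)$.
\end{exa}

\begin{exa}
The summand $\mathcal H(\alpha)$ overestimates the weight of a variable
$x:\alpha$. Let $\cst c:\Pi\alpha.\,\alpha$ and
$\cst p:\Pi\alpha.\,\alpha\to\kappa$, with all weights and coefficients $1$. Then
\[\W(\cst f\,(\cst p\,x))=3+\mathbf w_x+2\mathbf h_\alpha
  \;>\;2+2\mathbf h_\alpha=\W(\cst p\;\cst c\langle\alpha\rangle).\]
Under $\alpha\mapsto(\kappa\to\kappa\to\kappa)$ and
$x\mapsto\lambda\,\lambda\,\cst a$, the two terms become
$\cst f\,(\cst p\,(\lambda\,\lambda\,\cst a))$, of weight $5$, and
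$\cst p\,(\lambda\,\lambda\,\cst c\;1\;0)$, of weight $6$.
\end{exa}

\begin{exa}
The $\lambda$LPO is not compatible with all orange contexts. Let
$\cst h:(\kappa\to\kappa)\to\kappa$ be low. The subterm rules give
$\cst h\,(\lambda\,0)\succ0$. Shifting reverses this comparison, since the index
$1$ exceeds every head in $\cst h\,(\lambda\,0)$. In the context
$\cst h\,(\lambda\,[\;])$, we therefore get
\[\cst h\,(\lambda\,\cst h\,(\lambda\,0))\prec\cst h\,(\lambda\,1).\]
The same holds for the corrected order, so the proviso in
Theorem~\ref{thm:main}(3) cannot be dropped. For the original order, stability
fails as a result: We have
$\lambda\,y\,(\cst h\,(\lambda\,0))\succsim\lambda\,y\;0$, but
$y\mapsto\lambda\,\cst h\,(\lambda\,1)$ turns the two bodies into the displayed
preterms.
\end{exa}

\begin{exa}\label{ex:guard}
The original guard of $\lambda$LPO is too weak in two ways. In both, we
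instantiate $\alpha$ with $\kappa\to\kappa$.

First, let $\cst q:\Pi\alpha.\,\kappa\to\alpha$ and $\cst g>\cst f>\cst q$, with
$\cst f$ high. Then
$\lambda\,\cst f\,(\cst g\;0)\succ\lambda\,\cst q\langle\alpha\rangle\,(\cst g\;0)$.
The right-hand side becomes $\lambda\,\lambda\,\cst q\,(\cst g\;1)\;0$. Since
$\cst g\;1\succ\cst f\,(\cst g\;0)$, the comparison is reversed.

Second, let $\cst c,\cst d:\Pi\alpha.\,\alpha$ and
$\cst r:\Pi\alpha.\,\alpha\to\alpha$ be low, with $\cst c$ the greatest of the
three. Then $\cst c\langle\alpha\rangle\succ\cst r\;\cst d\langle\alpha\rangle$. The
instances are $\lambda\,\cst c\;0$ and
$\lambda\,\cst r\,(\lambda\,\cst d\;0)\;0$. Since
$\lambda\,\cst d\;0\succ\cst c\;0$, this comparison is also reversed.
\end{exa}

\section{Conclusion}

The original $\lambda$KBO and $\lambda$LPO are in general neither well founded
nor stable. After five corrections, both are instances of one scheme, whose
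properties we proved directly, with a necessary proviso on contexts for
$\lambda$LPO. Since optimistic $\lambda$-superposition takes its concrete orders
from \cite{orders} (see \cite[Sect.~3.5]{calculus}), the corrections matter for
the calculus as well. We have not examined the comparison algorithms of
\cite{orders}, which would have to be adapted accordingly.

\end{document}
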